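# On the Least Number of Faces of the Capacity Region of Multi-Antenna Gaussian Multiple-Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marina and Rimoldi computed the number $N(M,D)$ of $D$-dimensional faces of a non-degenerate $M$-user multiple-access polytope. We ask how many faces can be lost without non-degeneracy, for Gaussian channels with $r$ receive antennas and single-antenna users with nonzero channel vectors. For $M\ge Cr^{11}$, with $C$ an absolute constant, we find the exact minimum in every dimension $D<M$. It is attained only by $r$ orthogonal scalar channels that share the users as evenly as possible. If the channel does not split into orthogonal subchannels, it has at least $N(M,D)\exp(-O(r^3\sqrt M\log^2M))$ faces of dimension $D$. This loss cannot be made polynomial: for large $M$, some such channels with two antennas have at most $M!\exp(-\kappa M^{1/13})$ vertices, where $\kappa>0$ is a constant.

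## 1 Introduction

The capacity region of a Gaussian multiple-access channel with $M$ single-antenna users is a single polytope $\mathcal R$, a polymatroid [3]. Its faces have an operational meaning. The vertices are reached by decoding one user after another, and the faces of the dominant face by decoding one group after another [2].

Marina and Rimoldi [1] attach a label and a group decoding order to every face. By counting labels they obtain the number $N(M,D)$ of faces of dimension $D$. For instance, $N(M,0)=\lfloor eM!\rfloor$. They assume that the region is non-degenerate, and they remark that this case has the most faces. With one receive antenna and nonzero gains their assumption always holds. With $r\ge2$ antennas it can fail, because two users can be orthogonal in the noise created by some set of other users. Different labels may then describe the same face.

The closest work on such collapses comes from the study of conditional independence. Morton et al. [4] describe which orders of the users give the same vertex, and Mohammadi et al. [5] study the resulting polytopes for Gaussian distributions. For the special class of graph associahedra of connected graphs, Buchstaber and Volodin [6] show that the associahedron has the fewest faces. That bound is exponential in $M$ and concerns simple polytopes. We know of no earlier lower bound in terms of the number of antennas.

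This paper gives the sharp lower counterpart of the count in [1]. For $M\ge Cr^{11}$, all face numbers are minimized by dividing the users evenly among $r$ orthogonal scalar channels. For the facets, and for the vertices of the dominant face, this holds for every $M$.

The main step shows that, for fixed $r$, a channel that does not split into orthogonal subchannels has $N(M,D)e^{-o(M)}$ faces of dimension $D$. No genericity is assumed. The idea is to set aside roughly $\sqrt M$ users and to choose which of them act as noise, so that almost all orthogonality relations among the others are destroyed. An example shows that the $o(M)$ term must be at least a power of $M$.

Section 2 relates labels to faces in the degenerate case. Section 3 constructs the almost non-degenerate subchannel. Section 4 contains the bound for channels that do not split (Theorem 9) and the example (Theorem 10). Section 5 determines the minimum (Theorem 13), and Section 6 collects the results.

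## 2 Labels and interference

The channel is
$$Y=\sum_{i=1}^M h_iX_i+Z,\qquad h_i\in\mathbb C^r\setminus\{0\},$$
with unit power constraints and circularly symmetric Gaussian noise of positive definite covariance $Q$. Real channels differ only by a factor $1/2$ in the rates. For $S\subseteq[M]$ put
$$Q_S=Q+\sum_{k\in S}h_kh_k^*,\qquad \rho(S)=\log\det Q_S-\log\det Q .$$
For Gaussian inputs $\rho(S)=I(X_S;Y|X_{S^c})$, and
$$\mathcal R=\{R\in\mathbb R_+^M: R(S)\le\rho(S)\text{ for all }S\},\qquad R(S)=\sum_{i\in S}R_i.$$
We write $f_D(\mathcal R)$ for the number of faces of dimension $D$, and $n_c(\mathcal R)=f_{M-c}(\mathcal R)$ for the number of codimension $c$. Logarithms are natural, and all constants, including those in $O(\cdot)$, are absolute.

Let $g_B(i,j)=h_i^*Q_B^{-1}h_j$. For distinct $i,j\notin B$, the matrix determinant lemma gives
$$\begin{aligned}\delta_B(i,j)&:=\rho(B\cup i)+\rho(B\cup j)-\rho(B\cup\{i,j\})-\rho(B)\\&=-\log\left(1-\frac{|g_B(i,j)|^2}{(1+g_B(i,i))(1+g_B(j,j))}\right).\end{aligned}\tag{1}$$

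**Definition 1.** Distinct users $i,j\notin B$ *interfere at* $B$ if $g_B(i,j)\ne0$. Let $G$ be the graph that joins the users interfering at $\emptyset$. The channel is *connected* if $G$ is connected.

Since $h_i\neq0$, the function $\rho$ is strictly increasing. This is the first condition of [1, Definition 1]. By (1), the second condition says that every pair interferes at every $B$. It holds if all $h_i$ are parallel, but connectedness does not imply it. For example, take $Q=I$ and the vectors $(1,0),(0,1),(1,1),(1,-1)$. Users 1 and 2 interfere at $\{3\}$ and $\{4\}$, but not at $\emptyset$ or $\{3,4\}$.

We have $\rho(S)=\log\det\big(I+[g_\emptyset(i,j)]_{i,j\in S}\big)$. Hence $\mathcal R$ is the Cartesian product of the regions of the components of $G$. The components span subspaces that are orthogonal with respect to $Q^{-1}$, so their dimensions $r_a$ satisfy $\sum_a r_a\le r$. Each component is equivalent to a channel with $r_a$ antennas.

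We use the following standard facts on polymatroids [7, Ch. 44], [8].

* The increments of $\rho$ along any order of the users form a vertex of the *dominant face* $\{R\in\mathcal R:R([M])=\rho([M])\}$. All its vertices arise in this way. The vertices of $\mathcal R$ are obtained by doing the same on subsets of the users, with rate zero for the rest.
* The sets that are *tight* at a point of $\mathcal R$, meaning $R(S)=\rho(S)$, are closed under union and intersection.
* Every edge is parallel to some $e_i$ or $e_i-e_j$.
* A *minor* is obtained by silencing some users and moving a disjoint set $U$ of users into the noise, so that $Q$ becomes $Q_U$. Its region is a translate of a face of $\mathcal R$.

The first fact gives an *exchange rule*. Suppose that an order lists $B$, then $i$, then $j$. Exchanging $i$ and $j$ moves the vertex by
$$\delta_B(i,j)\,(e_j-e_i).\tag{2}$$

**Lemma 2.** (a) For $0\le c<M$, $\;n_c(\mathcal R)\le M^2n_{c+1}(\mathcal R)$.

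(b) If $\mathcal R'$ is the region of a minor with $m$ users, then $n_c(\mathcal R)\ge n_c(\mathcal R')$ for $0\le c\le m$.

*Proof:* (a) A face of positive dimension is determined by one of its facets and one edge direction not parallel to that facet. There are at most $M^2$ edge directions.

(b) Let $P'$ be a facet of a polytope $P$, and let $F'$ be a nonempty face of $P'$. The interval $[F',P]$ of the face lattice is atomic [9, Theorem 2.7]. So some face $F$ of $P$ that covers $F'$ is not contained in $P'$. Then $F\cap P'=F'$, and the codimension of $F$ in $P$ equals that of $F'$ in $P'$. This gives an injection. Iterate it along a maximal chain of faces between $\mathcal R'$ and $\mathcal R$. $\square$

A label in [1] consists of a set of silent users and a strictly nested sequence of nonempty sets of other users. In the non-degenerate case labels correspond bijectively to faces, and the codimension is the number of silent users plus the number of sets.

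We mostly need labels without silent users, and we index their sets in increasing order. A *front label with $c$ groups* is a map $\lambda$ from the users to $\{1,\dots,c,\infty\}$ that takes each of the values $1,\dots,c$. Put
$$B_u=\lambda^{-1}(u),\qquad S_u=B_1\cup\dots\cup B_u,\qquad \mathcal F_\lambda=\{R\in\mathcal R:R(S_u)=\rho(S_u),\ 1\le u\le c\}.$$
Let $\ell(m,c)$ be the number of such labels on $m$ users. Then
$$\sum_m\ell(m,c)\frac{z^m}{m!}=e^z(e^z-1)^c.\tag{3}$$

**Lemma 3.** Let $0\le c\le m$.

(a) $\ell(m,c)\le N(m,m-c)\le e\,\ell(m,c)$.

(b) $\ell(m,c+1)\le m\,4^{m/c}\,\ell(m,c)$ if $c\ge1$.

(c) $\ell(m+1,c)\le(m+1)^2\,\ell(m,c)$.

*Proof:* (a) Take a label of codimension $c$ with $a$ silent users. Turn them into the first $a$ groups, in any of $a!$ orders. For fixed $a$, all resulting front labels are distinct. So there are at most $\ell(m,c)/a!$ such labels, with equality for $a=0$.

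(b) Among $c+1$ groups, some two consecutive ones contain at most $2m/c$ users together. Merge them. The merger is undone by naming the group and a subset of it.

(c) We may assume $c\ge1$. The last user either forms a group alone or does not, so $\ell(m+1,c)=c\,\ell(m,c-1)+(c+1)\ell(m,c)$. Every label with $c-1<m$ groups arises from one with $c$ groups by merging two consecutive values among $1,\dots,c,\infty$. Hence $\ell(m,c-1)\le c\,\ell(m,c)$, and $c^2+c+1\le(m+1)^2$ finishes the proof. $\square$

Next we record what a face reveals about its labels. A set is *tight on* a face $\mathcal F$ if it is tight at all points of $\mathcal F$. Write $i\preceq j$ if every such set that contains $j$ also contains $i$. This preorder depends only on $\mathcal F$. Call $i$ and $j$ *equivalent* if $i\preceq j\preceq i$.

The *pieces* of a group $B_u$ are the connected components of the graph on $B_u$ that joins the users interfering at $S_{u-1}$.

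**Lemma 4.** Let $\lambda$ be a front label with $c$ groups, and let $\mathcal F=\mathcal F_\lambda$.

(a) $\lambda(i)=\infty$ if and only if $i$ lies in no set tight on $\mathcal F$. If $i\preceq j$, then $\lambda(i)\le\lambda(j)$.

(b) Users in the same piece are equivalent. The codimension of $\mathcal F$ is at least $c$ and at most the total number of pieces.

(c) If $i\in B_{u-1}$ and $j\in B_u$ interfere at $S_{u-1}\setminus i$, then $i\preceq j$.

*Proof:* The face contains the vertex of every order along which $\lambda$ is nondecreasing. All coordinates of such a vertex are positive.

(a) If $\lambda(i)=\infty$, setting coordinate $i$ to zero keeps the point in $\mathcal F$. So $e_i$ is parallel to $\mathcal F$, and no set containing $i$ is tight on $\mathcal F$. The other claims hold because each $S_u$ is tight.

(b) If $i,j\in B_u$ interfere at $S_{u-1}$, list them first within $B_u$ and exchange them. By (2), $e_i-e_j$ is parallel to $\mathcal F$, so a set tight on $\mathcal F$ contains both or neither. These directions, together with those found in (a), span a space whose codimension is the number of pieces. The lower bound holds because the $c$ equations defining $\mathcal F$ are linearly independent.

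(c) List $i$ last in $B_{u-1}$ and $j$ first in $B_u$. By (2), adding a positive multiple of $e_j-e_i$ to this vertex gives a point of $\mathcal R$. That point would violate the constraint of any tight set containing $j$ but not $i$. $\square$

A few interference conditions per group will be enough to control a label. For each front label and each of its groups, fix a set $J_u\subseteq B_u$ that indexes a basis of $\operatorname{span}\{h_i:i\in B_u\}$. Fix also a user $i_u\in J_u$.

**Definition 5.** The *tests* of group $u$ are the triples $(i_u,j,S_{u-1})$ for $j\in J_u\setminus i_u$ and, if $u\ge2$, the triple $(i_{u-1},i_u,S_{u-1}\setminus i_{u-1})$. A test $(i,j,B)$ *fails* if $g_B(i,j)=0$.

A label with $c$ groups has at most $rc$ tests. The list of tests does not depend on the noise covariance.

**Proposition 6.** For a channel with $m\ge2$ users, consider the front labels with $c$ groups and at most $b$ failed tests. Their faces have codimension between $c$ and $c+b$. At most $m^{6b}$ of these labels describe the same face.

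*Proof:* Let $i\in B_u\setminus J_u$. Since $g_{S_{u-1}}(i,i)>0$ and $h_i$ is a combination of the basis vectors, $i$ interferes at $S_{u-1}$ with some member of $J_u$. So every piece meets $J_u$. The number of pieces of $B_u$ is therefore at most one plus its number of failed tests. Lemma 4(b) gives the first claim.

Call a group *bad* if one of its tests fails, and *good* otherwise. The bad groups have at most $2b$ pieces in total. Record one user from each of these pieces, with its value of $\lambda$. There are at most $(m^2+1)^{2b}\le m^{6b}$ possible records.

We show that the face and the record determine $\lambda$. By Lemma 4(a), the face determines $\lambda^{-1}(\infty)$, and $\lambda$ is constant on equivalence classes. The users in bad groups are exactly those equivalent to a recorded user, so their values are known.

A good group is a single equivalence class. By Lemma 4(a) and (c), each of its users $j$ satisfies
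$$\lambda(j)=1+\max\{\lambda(i): i\preceq j,\ j\not\preceq i\},$$
where the empty maximum is zero. Induction along $\preceq$ determines the remaining values. $\square$

## 3 Structure of connected channels

We now show that a connected channel has a large minor in which few tests fail. The first step is an analogue of Tutte's theorem that, for each element of a connected matroid, deletion or contraction preserves connectivity [10]. It rests on the identity behind weak transitivity of Gaussian conditional independence [11].

**Lemma 7.** Let $E$ be a nonempty set of users of a connected channel. Then some minor with user set $E$ is connected. In particular, any two users of a connected channel interfere at some set.

*Proof:* It suffices to remove one user $k$. If $G-k$ is connected, silence $k$. Otherwise move $k$ into the noise. By the Sherman–Morrison formula,
$$g_{\{k\}}(i,j)=g_\emptyset(i,j)-\frac{g_\emptyset(i,k)\,g_\emptyset(k,j)}{1+g_\emptyset(k,k)}.$$
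Two neighbors of $k$ in different components of $G-k$ become adjacent. There are at least two components, and each contains a neighbor of $k$. So all neighbors of $k$ lie in one component of the new graph.

An edge of $G-k$ survives if one of its ends is not a neighbor of $k$. Thus a shortest path from any user to the set of neighbors of $k$ survives, and the new graph is connected. The last claim is the case $|E|=2$. $\square$

We need three published results.

* *Matroid union* [7, Ch. 42]. In a matroid on $[M]$, the largest union of $K$ independent sets has size $\min_{E\subseteq[M]}\big(M-|E|+K\operatorname{rank}E\big)$.
* *Zero patterns* [12]. Given $v$ polynomials of degree at most $d$ in $n$ variables over a field, at most $\binom{vd+n}{n}$ subfamilies occur as the set of those vanishing at a point.
* *$\varepsilon$-nets* [13], [14, Ch. 10]. Consider a set system of VC dimension at most $v$, where $v\geq 2$, on a finite probability space. For $0<\varepsilon\le1/2$, some set of $O(v\varepsilon^{-1}\log(1/\varepsilon))$ points meets every member of probability at least $\varepsilon$.

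A *triple* on a set of users is $(i,j,B)$, where $i\ne j$ are users in the set and $B$ is a subset avoiding both.

**Proposition 8.** Let the channel be connected and let $0<\varepsilon\le1/2$. There is a set $T$ of
$$O\big(r^5\varepsilon^{-1}\log(2r)\log(1/\varepsilon)\big)$$
users with the following property. For every probability distribution $\mu$ on the triples on $[M]\setminus T$, some $U\subseteq T$ satisfies
$$\mu\{(i,j,B):g_{U\cup B}(i,j)=0\}<\varepsilon .$$

*Proof:* First consider any finite family of polynomials of degree at most $r$ in at most $r^2$ variables. Each point defines the subfamily vanishing there. If this set system shatters $v$ polynomials, then
$$2^v\le\binom{vr+r^2}{r^2}\le\big(e(1+v/r)\big)^{r^2},$$
so $v=O(r^2\log 2r)$. Hence the system has an $\varepsilon$-net of size at most some integer $\nu=O(r^2\varepsilon^{-1}\log(2r)\log(1/\varepsilon))$ that depends only on $r$ and $\varepsilon$. Put $K=\nu r$.

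*Choice of $T$.* View $a_k=h_kh_k^*$ as a vector in the real space of Hermitian matrices, which has dimension $r^2$. Choose disjoint sets $T_1,\dots,T_K$, each indexing linearly independent vectors $a_k$, whose union $T$ is as large as possible. Then $|T|\le Kr^2$, as required.

Let $E$ attain the minimum in the matroid union formula. Equality then holds in
$$|T|=|T\setminus E|+\sum_l|T_l\cap E|\le M-|E|+K\operatorname{rank}E .$$
Therefore $[M]\setminus T\subseteq E$, and each $T_l\cap E$ indexes a basis of $V=\operatorname{span}_{\mathbb R}\{a_k:k\in E\}$.

We may assume that $[M]\setminus T$ has at least two users. By Lemma 7, there is $U_0\subseteq[M]\setminus E\subseteq T$ such that the minor on $E$ with noise covariance $Q_{U_0}$ is connected.

*The polynomials.* For a triple $\omega=(i,j,B)$ on $[M]\setminus T$, define
$$p_\omega(y)=h_i^*\operatorname{adj}(Q_{U_0\cup B}+y)\,h_j,\qquad y\in V.$$
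This polynomial has complex coefficients and degree less than $r$. It is not identically zero. Indeed, Lemma 7 applied to the minor on $E$ gives $B'\subseteq E$ with $g_{U_0\cup B'}(i,j)\ne0$. So $p_\omega$ is nonzero at $\sum_{k\in B'}a_k-\sum_{k\in B}a_k\in V$.

*Avoiding a zero set.* We use a finite-difference argument in the spirit of the Combinatorial Nullstellensatz [15]. We claim that a nonzero polynomial $p$ on $V$ of degree $d\le K$ is nonzero at $\sum_{k\in U_1}a_k$ for some $U_1\subseteq E\cap(T_1\cup\dots\cup T_d)$.

This is clear for $d=0$. Let $d\ge1$. Since $T_d\cap E$ indexes a basis, it contains a user $k$ such that the top homogeneous part of $p$ has a nonzero derivative in direction $a_k$. Then $p(y+a_k)-p(y)$ is a nonzero polynomial of degree $d-1$. By induction, it is nonzero at a subset sum $y$ from the first $d-1$ sets. So $p$ is nonzero at $y$ or at $y+a_k$, which proves the claim.

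*Choice of $U$.* Take an $\varepsilon$-net of size at most $\nu$, with respect to $\mu$, for the sets $\Omega_y=\{\omega:p_\omega(y)=0\}$. Apply the claim to the product of the $p_\omega$ over the net. We obtain $y=\sum_{k\in U_1}a_k$ such that $\Omega_y$ misses the net, and hence $\mu(\Omega_y)<\varepsilon$.

Put $U=U_0\cup U_1$. The sets $U_0,U_1,B$ are disjoint, so $p_\omega(y)=\det(Q_{U\cup B})\,g_{U\cup B}(i,j)$. This proves the proposition. $\square$

## 4 Number of faces of connected channels

Propositions 6 and 8 together show that the count of [1] is nearly correct for all connected channels with few antennas.

**Theorem 9.** There is a constant $C_0$ such that every connected channel with $M$ users and $r$ receive antennas satisfies, for $0\le D\le M$,
$$f_D(\mathcal R)\ge N(M,D)\exp\big(-C_0\,r^3\sqrt M\log^2M\big).$$

*Proof:* The cases $M=1$ and $D=M$ are trivial. Let $M\ge2$ and $c=M-D\ge1$. Put
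$$\varepsilon=\frac{r^2\log M}{\sqrt M},\qquad \Delta=r\varepsilon M\log M=r^3\sqrt M\log^2M.$$
We have $f_D\ge1$ and $N(M,D)\le e(M+1)^M$. By enlarging $C_0$, we may therefore assume that $r\varepsilon$ is below a small absolute constant.

The set $T$ of Proposition 8 then has size $s=O(r\varepsilon M)$, and $s\le M/2$. Put
$$m=M-s,\qquad c_1=\min(c,m),\qquad b=\lfloor2r\varepsilon c_1\rfloor,\qquad c_2=c_1-b .$$
Then $c_2\ge c_1/2$ and $c-c_2\le s+b$. Also $(s+b+1)\log M=O(\Delta)$.

Choose uniformly a front label on $[M]\setminus T$ with $c_2$ groups. Let $\mu(\omega)$ be proportional to the expected number of occurrences of $\omega$ among its tests. If no label has a test, take any $\mu$. Let $U$ be given by Proposition 8. Let $\mathcal R'$ be the region of the minor in which $U$ is noise and $T\setminus U$ is silent.

In this minor, the expected number of failed tests is at most $\varepsilon rc_2<(b+1)/2$. By Markov's inequality, at least half of the labels have at most $b$ failed tests. Proposition 6 gives some $c'\in[c_2,c_1]$ with
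$$n_{c'}(\mathcal R')\ge\frac{\ell(m,c_2)}{2(b+1)m^{6b}}.$$
By both parts of Lemma 2,
$$n_c(\mathcal R)\ge M^{-2(s+b)}n_{c'}(\mathcal R')\ge e^{-O(\Delta)}\ell(m,c_2).\tag{4}$$

On the other hand, Lemma 3 gives
$$N(M,D)\le e\,M^{2s}\,\ell(m,c_2)\prod_{k=c_2}^{c-1}\big(M\,4^{M/k}\big).$$
There are $b$ indices $k<c_1$, and each is at least $c_1/2$. Indices $k\ge c_1$ occur only if $c_1=m\ge M/2$, and there are at most $s$ of them. Hence $\sum_kM/k\le4r\varepsilon M+2s$. It follows that $N(M,D)\le e^{O(\Delta)}\ell(m,c_2)$, and (4) completes the proof. $\square$

One might expect the true loss for fixed $r$ to be polynomial in $M$. This is false already for $r=2$.

**Theorem 10.** There is $\kappa>0$ such that, for all sufficiently large $M$, some connected channel with $M$ users, two receive antennas and real channel vectors has
$$f_0(\mathcal R)\le M!\,\exp(-\kappa M^{1/13}).$$

*Proof:* *Reduction to a walk.* Let $Q=I$. Associate with $h=(a,b)^T$ the *step* $w=(w',w'')=(a^2-b^2,2ab)$. Every nonzero $w\in\mathbb R^2$ arises in this way, and
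$$hh^T=\frac{|w|}2I+\frac12\begin{pmatrix}w'&w''\\w''&-w'\end{pmatrix}.$$
If $w_j=-w_i$, then $h_j\perp h_i$. If moreover $\sum_{l\in B}w_l\in\mathbb Rw_i$, then $h_i$ is an eigenvector of $Q_B$, and so $g_B(i,j)=0$.

An order of the users defines a walk in the plane from the origin. Call an even time a *coincidence* if the next two steps are $v,-v$ and the current position lies in $\mathbb Rv$. By (2), the two users at each coincidence can be exchanged without changing the vertex, independently of the other coincidences. An order with $\Gamma$ coincidences is thus one of at least $2^\Gamma$ orders with the same vertex.

Let $k$ be the largest even integer with $k^{13}\le M/2$. Choose all coordinates of all steps independently and uniformly from the $2k$ odd integers in $(-2k,2k)$. Let $\Gamma$ count the coincidences within the walk $w_1,\dots,w_{k^{13}}$. Summing over the orders of all subsets of the users and using exchangeability, we get
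$$\mathbb E f_0\le\sum_{n\ge M/2}\frac{M!\,\mathbb E2^{-\Gamma}}{(M-n)!}+\sum_{n<M/2}\frac{M!}{(M-n)!}\le eM!\left(\mathbb E2^{-\Gamma}+\frac1{\lceil M/2\rceil!}\right).$$

The channel is connected unless all steps lie on one line through the origin, which has probability less than $1/2$. By Markov's inequality, some connected channel therefore has $f_0\le2\,\mathbb Ef_0$. It remains to show that $\mathbb E2^{-\Gamma}$ decays exponentially in $k$.

*Two local estimates.* Let $\xi_t$ be one coordinate of a sum of $t\ge1$ steps. Then
$$\Pr(\xi_t=x)\le\frac1{k\sqrt t}\quad\text{for all }x,\tag{5}$$
$$\Pr(\xi_t=x)\ge\frac1{8k\sqrt t}\quad\text{for even }t\text{ and even }x\text{ with }|x|\le k\sqrt t/4.\tag{6}$$

For (5), write the summands as $k\sigma_l+u_l$, where $\sigma_l$ is a uniform sign and $u_l$ is independent and uniform on $\{-k+1,-k+3,\dots,k-1\}$. Given $u_2,\dots,u_t$, the value of $\xi_t$ determines both $u_1$ and $\sum_l\sigma_l$. These take prescribed values with probabilities at most $1/k$ and $1/\sqrt t$.

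For (6), note that the law of $\xi_t$ on the even integers is symmetric and log-concave, hence unimodal. By (5), $\Pr(|\xi_t|<|x|)\le1/4$. By Chebyshev's inequality, $\Pr(|\xi_t|>3k\sqrt t)\le1/4$. The remaining mass lies on at most $4k\sqrt t$ points, none of which is more likely than $x$.

*One window.* Divide the walk into $k$ windows of length $\tau=k^{12}$, and put $\eta=1/20$. Suppose that a window starts at $z=(z',z'')$ with $\|z\|_\infty\le\eta k^8$. Both coordinates are even, and by symmetry we may assume $|z''|\le|z'|$.

By rounding to an odd integer, choose a step $v=(2k-1,v'')$ such that, with $\theta=z'/(2k-1)$,
$$\|z-\theta v\|_\infty\le|\theta|\le\eta k^7 .$$
For large $k$, at least $\eta k^6/2$ even integers $n$ satisfy $|n-\theta|\le\eta k^6$. Each of them has $\|nv-z\|_\infty\le3\eta k^7\le k\sqrt{\tau/2}/4$.

Let $H$ count the even times $t\in[0,\tau-2]$ of the window at which the walk is in $\mathbb Zv$ and the next steps are $v,-v$. Applying (6) to both coordinates at the even times $t\ge\tau/2$ gives
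$$\mathbb EH\ge\frac{k^{12}}4\cdot\frac{\eta k^6}2\cdot\frac1{64k^{14}}\cdot\frac1{16k^4}=\frac{\eta}{8192}.$$

From any starting point, the first coordinate is divisible by $2k-1$ after $t\ge1$ steps with probability at most $1/k$. By (5) for the second coordinate, the walk is then in $\mathbb Zv$ with probability at most $1/(k^2\sqrt t)$. So after the first event counted by $H$, the expected number of further events is at most
$$\frac1{16k^4}\Big(1+\sum_{t=1}^{\tau}\frac1{k^2\sqrt t}\Big)<1 .$$
Thus $\Pr(H\ge1)\ge\mathbb EH/2\ge p$, where $p=\eta/16384$.

*All windows.* Given the past, each window either starts outside the box $\|z\|_\infty\le\eta k^8$ or contains a coincidence with probability at least $p$. By Hoeffding's inequality, the probability that some window starts outside the box is at most $4ke^{-\eta^2k/8}$. Therefore
$$\mathbb E2^{-\Gamma}\le(1-p/2)^k+4ke^{-\eta^2k/8}.\qquad\square$$

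Two simpler examples show the role of the hypotheses in Theorem 9.

First, the bound must depend on $r$. Take $r=M+1$, $Q=I$ and $h_i=e_i+e_{i+1}$. The channel is connected, and $\rho(S)$ is additive over the maximal intervals of $S$. Splitting an interval at its last-listed user gives the Catalan recursion. So at most $4^{|S|}$ vertices have support $S$, and $f_0\le5^M$.

Second, for discrete channels a bounded output alphabet does not play the role of a bounded $r$. Let $M$ be even, and let each user send a Bernoulli$(1/3)$ bit and an independent uniform bit. The output consists of the parity of the biased bits in each half of the users and the parity of all uniform bits. The polytope of this input distribution satisfies the first condition of [1] and is not a product over any partition of the users. It is the Minkowski sum of a simplex and a product of two $M/2$-user polytopes. Hence it has at most $(M+1)(e(M/2)!)^2=M!\,2^{-M+o(M)}$ vertices.

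## 5 Least number of faces of dimension $D$

Call a channel *balanced* if its users form $r$ classes whose sizes $m_1,\dots,m_r$ differ by at most one, the vectors within a class are parallel, and different classes are orthogonal with respect to $Q^{-1}$. Let
$$F_m(t)=\sum_{c=0}^mN(m,m-c)\,t^c,\qquad F_0=1 .$$
The region of a balanced channel is a product of non-degenerate regions, so its number of $D$-dimensional faces is
$$N_r(M,D)=[t^{M-D}]\prod_{a=1}^rF_{m_a}(t).\tag{7}$$

We first compare products with unequal class sizes. The inequality needed is known as strong $q$-log-convexity, and the tridiagonal method for proving it is standard [16]. We give the argument because we need strictness.

**Lemma 11.** For $1\le a\le b$, the polynomial $F_{a-1}F_{b+1}-F_aF_b$ has zero constant term and positive coefficients in degrees $1,\dots,a+b$.

*Proof:* Including the silent users in (3) gives
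$$\gamma_0:=\sum_mF_m(t)\frac{z^m}{m!}=\frac{e^{(1+t)z}}{1+t-te^z}.$$
Put $\alpha=1+2t$, $\beta=t+t^2$ and $y=(e^z-1)/(1+t-te^z)$. Differentiation in $z$ gives $y'=1+\alpha y+\beta y^2$ and $\gamma_0'=(\alpha+\beta y)\gamma_0$. So $\gamma_k=\gamma_0y^k$ satisfies
$$\gamma_k'=k\gamma_{k-1}+(k+1)\alpha\gamma_k+(k+1)\beta\gamma_{k+1}.$$
Let $A$ be the tridiagonal matrix of this system, indexed from $0$. At $z=0$ we have $(\gamma_k)_k=e_0$, so $F_m=(A^m)_{00}$.

The only $2\times2$ minors of $A$ with a nonzero subtracted term are $(k+1)(k+2)\alpha^2-(k+1)^2\beta$. Since $\alpha^2=1+4\beta$, all $2\times2$ minors of $A$ have nonnegative coefficients. Now
$$\begin{pmatrix}F_{a-1}&F_a\\F_b&F_{b+1}\end{pmatrix}=\begin{pmatrix}e_0^T\\e_0^TA^{b-a+1}\end{pmatrix}A^{a-1}\begin{pmatrix}e_0&Ae_0\end{pmatrix}.$$
The nonzero $2\times2$ minors of the left factor are entries $(A^{b-a+1})_{0k}$. The right factor has just one, equal to $1$, in rows $\{0,1\}$.

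All terms of the Cauchy–Binet expansion thus have nonnegative coefficients. The term that uses the indices $\{0,1\}$ throughout is coefficientwise at least $\alpha^{b-a}\beta(2+7\beta)^{a-1}$. This polynomial has positive coefficients in degrees $1,\dots,a+b$. Finally, $F_m(0)=1$ for all $m$. $\square$

Next we show that using one class fewer increases every proper face number by an exponential factor.

**Lemma 12.** Let $r\ge2$ and $M\ge Cr^{11}$, with $C$ sufficiently large. For $0\le D<M$,
$$\log\frac{N_{r-1}(M,D)}{N_r(M,D)}\ge\frac M{2r^2}-O(r\sqrt M).$$

*Proof:* Put $c=M-D$. For $q\in\{r-1,r\}$, let $m_1,\dots,m_q$ be balanced sizes with sum $M$, and write $P_q(c)=N_q(M,M-c)$. By (7) and Lemma 3(a),
$$\log P_q(c)=\max_{c_1+\dots+c_q=c}\ \sum_a\log\ell(m_a,c_a)+O(r\log M).\tag{8}$$

*Case $c\le\sqrt M$.* For $k\le\sqrt M$, a union bound over missed values gives
$$1\ge\frac{\ell(m_a,k)}{(k+1)^{m_a}}\ge1-ke^{-m_a/(k+1)}\ge\frac12 .$$
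Let $\phi$ be the piecewise linear function that agrees with $\log(1+x)$ at the nonnegative integers. By (8) and concavity,
$$\log P_q(c)=M\phi(c/q)+O(r\log M).$$
The slope of $\phi$ at $x$ is at least $1/(x+2)$. Hence
$$\phi\Big(\frac c{r-1}\Big)-\phi\Big(\frac cr\Big)\ge\frac c{r(c+2r-2)}\ge\frac1{2r^2}.$$

*Case $c>\sqrt M$.* Since $\log\frac r{r-1}\ge\frac1r$, it suffices to prove
$$\log P_q(c)=\log\ell(M,c)-M\log q+O(r\sqrt M).\tag{9}$$
Let $W=M!/\prod_am_a!$, so that $\log W=M\log q+O(r\log M)$. By Lemma 3(b),
$$\ell(M,k+1)\le e^{O(\sqrt M)}\ell(M,k)\qquad\text{for }k\ge c-r.\tag{10}$$

If $\sum_ac_a=c$, then (3) gives
$$W\prod_a\ell(m_a,c_a)\le M!\,[z^M]\,e^{qz}(e^z-1)^c=\sum_{j=0}^{q-1}\binom{q-1}j\ell(M,c+j).$$
With (8) and (10), this is the upper bound in (9).

For the lower bound, take a front label on $[M]$ with $c-q+1$ groups. List the users by increasing $\lambda$, breaking ties by index, and cut the list into segments of lengths $m_1,\dots,m_q$. Each segment inherits a front label. The total number of groups is between $c-q+1$ and $c$.

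The original label is determined by the segments, their labels, and the set of cuts that split a group. Applying Lemma 2(a) to the balanced channel with $q$ antennas, we obtain
$$\ell(M,c-q+1)\le2^qW\sum_{j=0}^{q-1}P_q(c-j)\le2^qqM^{2q}\,W\,P_q(c).$$
With (10), this completes the proof of (9). $\square$

We can now determine the minimum.

**Theorem 13.** There is a constant $C$ such that, if $M\ge Cr^{11}$, every channel with $M$ users, $r$ receive antennas and nonzero channel vectors satisfies
$$f_D(\mathcal R)\ge N_r(M,D),\qquad 0\le D<M.$$
A balanced channel gives equality for all these $D$. Any other channel gives strict inequality for all these $D$.

*Proof:* For $r=1$ every channel is balanced, so let $r\ge2$. Let $G$ have $q\le r$ components, of sizes $M_a$, spanning subspaces of dimensions $r_a$.

Suppose $q=r$. Then every $r_a$ equals $1$, each component is non-degenerate, and $f_D=[t^{M-D}]\prod_aF_{M_a}$. If two sizes differ by at least two, move one user from the larger class to the smaller. By Lemma 11, this strictly decreases the coefficients of the product in all degrees $1,\dots,M$. Repeating the move leads to (7).

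Suppose $q<r$. Apply Theorem 9 to each component, and note that $\sum_ar_a^3\le r^3$. Add empty classes until there are $r-1$, and balance them using Lemma 11. This gives
$$f_D(\mathcal R)\ge N_{r-1}(M,D)\exp(-C_0r^3\sqrt M\log^2M).$$
By Lemma 12,
$$\log\frac{f_D(\mathcal R)}{N_r(M,D)}\ge\frac M{2r^2}-O(r^3\sqrt M\log^2M).$$
The right side is positive for sufficiently large $C$, because $r^5\le(M/C)^{5/11}$ and $5/11<1/2$. $\square$

For two of the counts, short arguments remove the restriction on $M$.

**Proposition 14.** For all $M$ and $r$, let $m_1,\dots,m_r$ be balanced sizes with sum $M$. Then $\mathcal R$ has at least $M+\sum_a(2^{m_a}-1)$ facets, and its dominant face has at least $\prod_am_a!$ vertices. Balanced channels attain both bounds.

*Proof:* There are $M$ facets $R_i=0$. By Lemma 4(b) with one group, every nonempty set that is connected in $G$ gives a further facet.

The graph $G$ has no independent set of size $r+1$. So each induced subgraph on $n$ users has a user of degree at least $\lceil n/r\rceil-1$. That user forms a connected set with any subset of its neighbors. Delete the user and repeat. The number of connected sets found is at least
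$$\sum_{n=1}^M2^{\lceil n/r\rceil-1}=\sum_a(2^{m_a}-1).$$

Now fix a vertex of the dominant face. Every order that produces it has tight initial segments. So its relation $\preceq$ is a partial order, and each such order is a linear extension of it. Since tight sets are closed under union and intersection, every down-set of $\preceq$ is tight.

Given an antichain, let $B$ consist of the users strictly below some member. For distinct members $i,j$, the four sets in (1) are down-sets, so $g_B(i,j)=0$. The members thus have pairwise orthogonal vectors with respect to $Q_B^{-1}$, and there are at most $r$ of them.

By Dilworth's theorem, the users can be partitioned into at most $r$ chains. So $\preceq$ has at most $M!/\prod_am_a!$ linear extensions. Since there are $M!$ orders in all, the vertex bound follows. The values for balanced channels follow from the product structure and the counts in [1]. $\square$

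## 6 Summary

For Gaussian channels with single-antenna users and nonzero channel vectors, the number of receive antennas limits how far the faces counted in [1] can collapse. Table 1 lists the minima. There $m_1,\dots,m_r$ sum to $M$ and differ by at most one.

**Table 1.** Face numbers of the capacity region.

| Objects | Non-degenerate [1] | Minimum with $r$ antennas | Proved for |
|---|---|---|---|
| Vertices of the dominant face | $M!$ | $\prod_am_a!$ | all $M$ |
| Facets | $M+2^M-1$ | $M+\sum_a(2^{m_a}-1)$ | all $M$ |
| Vertices | $\lfloor eM!\rfloor$ | $\prod_a\lfloor em_a!\rfloor$ | $M\ge Cr^{11}$ |
| Edges | $\frac M2\lfloor eM!\rfloor$ | $\frac M2\prod_a\lfloor em_a!\rfloor$ | $M\ge Cr^{11}$ |
| $D$-faces | $[t^{M-D}]F_M$ | $[t^{M-D}]\prod_aF_{m_a}$ | $M\ge Cr^{11}$ |

For fixed $r$, an exponential loss of faces can occur only if the channel splits into orthogonal subchannels. Among connected channels with fixed $r\ge2$, the largest value of $\log(N(M,0)/f_0)$ lies between constant multiples of $M^{1/13}$ and $\sqrt M\log^2M$ for large $M$. We have not determined its exact order, nor whether Theorem 13 holds for all $M$.

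## References

[1] N. Marina and B. Rimoldi, "On the structure of the capacity region of asynchronous memoryless multiple-access channels," arXiv:0802.3401, 2008.

[2] B. Rimoldi, "Generalized time sharing: A low-complexity capacity-achieving multiple-access technique," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[3] D. Tse and S. Hanly, "Multiaccess fading channels, Part I: Polymatroid structure, optimal resource allocation and throughput capacities," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[4] J. Morton, L. Pachter, A. Shiu, B. Sturmfels, and O. Wienand, "Convex rank tests and semigraphoids," *SIAM J. Discrete Math.*, vol. 23, 2009.

[5] F. Mohammadi, C. Uhler, C. Wang, and J. Yu, "Generalized permutohedra from probabilistic graphical models," *SIAM J. Discrete Math.*, vol. 32, 2018.

[6] V. Buchstaber and V. Volodin, "Sharp upper and lower bounds for nestohedra," *Izv. Math.*, vol. 75, 2011.

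[7] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[8] D. Topkis, "Adjacency on polymatroids," *Math. Programming*, vol. 30, 1984.

[9] G. Ziegler, *Lectures on Polytopes*. Springer, 1995.

[10] W. Tutte, "Connectivity in matroids," *Canad. J. Math.*, vol. 18, 1966.

[11] R. Lněnička and F. Matúš, "On Gaussian conditional independence structures," *Kybernetika*, vol. 43, 2007.

[12] L. Rónyai, L. Babai, and M. Ganapathy, "On the number of zero-patterns of a sequence of polynomials," *J. Amer. Math. Soc.*, vol. 14, 2001.

[13] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.*, vol. 2, 1987.

[14] J. Matoušek, *Lectures on Discrete Geometry*. Springer, 2002.

[15] N. Alon, "Combinatorial Nullstellensatz," *Combin. Probab. Comput.*, vol. 8, 1999.

[16] B.-X. Zhu, "Log-convexity and strong q-log-convexity for some triangular arrays," *Adv. Appl. Math.*, vol. 50, 2013.
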